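# Non-uniqueness of Markov equilibria when renewable producers pay for their own stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planning model of Hernández-Santibáñez, Jofré and Vera, a system operator pays a linear price to reduce the volatility of renewable capacity, and the optimal cost is the unique solution of an HJB equation. We ask whether the outcome is still determined when each producer takes this decision for its own plant. We assume that the noises are independent, that firm capacity covers demand, and that neither investment nor stabilization pays for a producer acting alone. Doing nothing is then the only subgame perfect equilibrium on every time grid. We prove that in continuous time, with at least three producers, the set of Markov equilibrium costs has non-empty interior as soon as joint stabilization would benefit every producer at a single state. When the producers share the dispatch cost of a constant demand, this happens for an explicit range of prices on every network of at least five identical nodes with moderate volatility. Three nodes suffice if the lines are weak. On large connected networks of identical nodes, with small volatility and suitable prices, some equilibria remove almost the whole cost of intermittency. The proof is a convex integration of the Nash system, which is forward–backward parabolic.

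## 1 Introduction

The fluctuations of a renewable plant are costly for the whole network, since any shortfall is covered by more expensive generation. Reducing them is therefore a service to all the participants in the market. In this paper we study whether competition determines how much of this service is supplied.

Our starting point is the model of Hernández-Santibáñez, Jofré and Vera [7], set on the network with quadratic losses of Escobar and Jofré [4]. An *independent system operator* (ISO) invests in capacity and can switch off any fraction of its volatility at a linear cost. The value of the ISO's problem is characterized in [7] as the unique solution of an HJB equation, and the game among the producers is proposed as future work. We ask whether this game has a value at all, in the sense that all its Markov equilibria give the same costs.

We consider a regime in which one would expect so. Firm capacity covers demand, so the shared state constraint never binds, and prices are such that no producer would invest or stabilize on its own. The static game in the Hamiltonian has a unique equilibrium, in dominant strategies. Doing nothing is the only subgame perfect equilibrium of every time discretization (Proposition 3.3). Nevertheless, the answer is negative.

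- If there are at least three producers, and joint stabilization would benefit each of them at one state, then the Markov equilibrium costs fill an open subset of $\mathbb R^N$ (Theorem 4.6).
- For a shared dispatch cost with constant demand, we give an explicit sufficient condition that applies to any graph (Theorem 5.2).
- In the same setting, on large connected networks of identical nodes with small volatility and suitable prices, some equilibria are almost efficient (Theorem 5.4).

For games in which only the drift is controlled, feedback equilibria were constructed from the Nash system by Friedman [6] and by Bensoussan and Frehse [1]. Feinstein, Rudloff and Zhang [5] studied the set of all equilibrium values. Qiao and Zhang [16] proved, for drift control and bounded data, that this set is a point whenever the static game has a unique value. Theorem 4.6 shows that the analogous principle fails for volatility control.

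Other sources of multiplicity are known. The strategies of Simon and Stinchcombe [17] and of Buckdahn, Cardaliaguet and Rainer [3] remember past actions. Jaakkola and Wagener [9] treat stationary equilibria of a deterministic public good game. Keller, Rady and Cripps [10] improve on simple equilibria of an infinite-horizon bandit game by switching infinitely often. Closest in spirit is the observation of Bressan and Shen [2] that deterministic Nash systems can be ill-posed. Our equilibria are exact and memoryless, the horizon is finite, and the noise stays non-degenerate.

The method comes from forward–backward diffusion. Höllig [8] found infinitely many solutions of such an equation, and Zhang [18] and Kim and Yan [11] did so for the Perona–Malik equation [15]. The oscillation lemma and the iteration below follow the standard scheme of convex integration; see Müller and Šverák [14] and, for parabolic systems, Müller, Rieger and Šverák [13]. Our contribution is to identify a relaxed set for the system of $N$ Nash equations, and to turn the resulting almost everywhere solutions into equilibria. The second step needs care, because a deviating producer can switch off its noise and keep the state inside a null set.

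Section 2 defines the game and Section 3 derives its Nash system. The equilibria are constructed in Section 4, and Section 5 applies the construction to the dispatch cost. Two technical lemmas are proved in the appendices.

**Notations:** We set $\mathcal X=(0,\infty)^N$, $\mathbf 1=(1,\dots,1)$ and $(a\otimes\eta)_{ij}=a_i\eta_j$. Spatial derivatives are written $\partial_i$ and $\partial_{ij}$. The Lebesgue measure of a set $E$ is $|E|$, and $\Phi$ is the standard normal distribution function. A function on $[0,T]\times\mathcal X$ is *regular* if it is $C^{1,2}$, has linear growth and vanishes at time $T$.

## 2 The producers' game

**Network:** There is one producer at each node $i=1,\dots,N$ of a graph. A line $e$ has resistance $r_e>0$ and flow limits $\underline\phi_e\le0\le\overline\phi_e$. The set of lines at node $i$ is $K_i$, and $\mathrm{sgn}(e,i)=\pm1$ takes opposite values at the two ends of $e$. Node $i$ has a deterministic demand $D_i$, a firm capacity $\hat Q_i$ and a renewable capacity $x_i>0$. Given the flows $\phi$, its load is
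$$n_i(\phi)=D_i-\sum_{e\in K_i}\Big(\mathrm{sgn}(e,i)\phi_e-\frac{r_e}2\phi_e^2\Big).$$
The *day-ahead problem* minimizes the total production cost over flows within the limits and productions $q_i\in[0,\hat Q_i+x_i]$ with $q_i\ge n_i(\phi)$.

We suppose throughout that $\hat Q_i\ge D_i$ at all times, as in the short- and mid-term simulations of [7]. The day-ahead problem is then always feasible, so the state constraint of [7] holds automatically.

**Capacity process:** Producer $i$ chooses an investment rate $\mu_i\in[0,\bar\mu_i]$ and a stabilization level $\alpha_i\in[0,1]$. The renewable capacities follow
$$dX_i=\mu_i\,ds+\sigma_iX_i(1-\alpha_i)\,dW_i,\qquad X(t)=x\in\mathcal X. \tag{1}$$
Here $\sigma_i>0$ and the Brownian motions are independent, in agreement with the Hamiltonian of [7, Section 5]. Every solution stays in $\mathcal X$ and satisfies $\mathbb E\sup_s|X(s)|<\infty$.

**Costs:** Let $k_i(x)=h^i_\alpha\sigma_ix_i$. Producer $i$ minimizes
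$$J_i=\mathbb E\int_t^T\big(f_i(s,X)+h^i_\mu\mu_i+k_i(X)\alpha_i\big)\,ds.$$
The last two terms are the investment and stabilization costs of [7]. The function $f_i$ is the net amount charged to the producer after the day-ahead dispatch. We keep it general until Section 5.

**Assumption 1.** For each $i$:

(i) $f_i$ is continuous, and Lipschitz in $x$ uniformly in time. Wherever it exists, $\partial_if_i$ lies in a fixed interval of length $\ell_i$ containing $0$.

(ii) $h^i_\mu>\ell_iT$ and $h^i_\alpha>\ell_i\sqrt{2T/\pi}$.

**Definition 2.1.** Borel feedbacks $(\mu_i,\alpha_i)(t,x)$ form a *Markov equilibrium with cost* $V:[0,T]\times\mathcal X\to\mathbb R^N$ if, for every initial condition $(t,x)$ and every $i$:

(a) the closed-loop equation (1) has a weak solution, and $J_i=V_i(t,x)$ along every weak solution;

(b) $J_i\ge V_i(t,x)$ along every weak solution in which the other producers use their feedbacks and producer $i$ uses any progressively measurable control.

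We use two results of Krylov [12, Chapter 2, Sections 3 and 6]. Consider an SDE with bounded Borel coefficients and a symmetric, uniformly positive definite volatility matrix. First, it has a weak solution. Second, any solution spends almost surely zero time in a given Lebesgue-null subset of space-time. Both results apply to $\log X$ when $\mu\equiv0$ and $\sup\alpha_i<1$ for all $i$.

## 3 The Nash system

### 3.1 The static game

Write $u_i=1-\alpha_i$. To a regular $v:[0,T]\times\mathcal X\to\mathbb R^N$ we associate the pair $z[v]=(m[v],b[v])$ given by
$$m_{ij}[v]=\frac{(\sigma_jx_j)^2\,\partial_{jj}v_i}{k_i},\qquad b_i[v]=-\frac{\partial_tv_i+f_i}{k_i}.$$
For a matrix $m$, set
$$H_i(u,m)=\frac12\sum_jm_{ij}u_j^2+1-u_i,\qquad L_i(m)=H_i(\mathbf 1,m)=\frac12\sum_jm_{ij}.$$
If no producer other than $i$ invests, Itô's formula and localization give
$$J_i=v_i(t,x)+\mathbb E\int_t^T\Theta_i[v]\,ds,\qquad \Theta_i[v]=\mu_i(\partial_iv_i+h^i_\mu)+k_i\big(H_i(u,m[v])-b_i[v]\big), \tag{2}$$
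whenever $\Theta_i[v]$ is bounded below.

Whatever the other coordinates are, $H_i$ has the unique minimizer $u_i^\star(m)=1/\max(1,m_{ii})$ over $u_i\in[0,1]$. Where investment is unprofitable, the Nash system is therefore
$$b[v]=F(m[v]),\qquad F_i(m):=H_i(u^\star(m),m). \tag{3}$$

**Remark 3.1.** If all the entries of $m$ equal $w$, then
$$F_i(m)=\frac{N}{2}w\quad(w\le1),\qquad F_i(m)=1+\frac{N-2}{2w}\quad(w\ge1).$$
This function is non-decreasing exactly when $N\le2$. For $N\ge3$ it first rises and then decays like the Perona–Malik flux. Thus (3) is not a parabolic system, although each of its equations is an HJB equation.

### 3.2 The laissez-faire equilibrium

Let $\mathcal L=\frac12\sum_j(\sigma_jx_j)^2\partial_{jj}$ and $Y_j(s)=\exp(\sigma_jW_j(s)-\sigma_j^2s/2)$. Define
$$P_sg(x)=\mathbb E\,g\big(x_1Y_1(s),\dots,x_NY_N(s)\big),\qquad \Gamma g(t,x)=\int_t^TP_{s-t}[g(s,\cdot)](x)\,ds.$$
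The next lemma is proved in Appendix A.

**Lemma 3.2.** *Let $g$ be continuous and uniformly Lipschitz in $x$, with $\partial_ig$ in an interval $I$ of length $\ell$. Then $\Gamma g$ is regular, $(\partial_t+\mathcal L)\Gamma g=-g$, and*
$$\partial_i\Gamma g\in(T-t)I,\qquad|\sigma_ix_i\,\partial_{ii}\Gamma g|\le\ell\sqrt{2T/\pi}.$$

**Proposition 3.3.** *Under Assumption 1, $(\mu,\alpha)\equiv0$ is a Markov equilibrium with cost $V^0_i=\Gamma f_i$. If the actions are chosen simultaneously at the points of a finite time grid and held constant in between, it is the only subgame perfect equilibrium, even among history-dependent strategies.*

*Proof.* Lemma 3.2 gives
$$b[V^0]=L(m[V^0]),\qquad\sup m_{ii}[V^0]<1,\qquad\inf\,(\partial_iV^0_i+h^i_\mu)>0. \tag{4}$$
When the other producers do nothing, it follows that $\Theta_i[V^0]\ge0$, with equality only for $\mu_i=\alpha_i=0$. The first claim follows from (2).

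For the second claim we argue backwards. Suppose that nobody acts after $t_{n+1}$, whatever the history. Fix the state at $t_n$ and the actions of the producers $j\ne i$ on $[t_n,t_{n+1})$. Their capacities $X_{-i}$ on $[t_n,T]$ then depend neither on $W_i$ nor on the action of $i$. Hence producer $i$ faces a one-dimensional problem with running cost $\mathbb E f_i(s,x_i,X_{-i}(s))$, which satisfies Assumption 1. By the first part of the proof, doing nothing is strictly better than any other action on $[t_n,t_{n+1})$. ∎

We call this equilibrium *laissez-faire*. In the static game, producer $i$ pays $L_i(m)$ if nobody stabilizes and $1$ if everybody stabilizes fully. We therefore say that $m$ is a *dilemma* if
$$m_{ii}<1<L_i(m)\qquad\text{for all }i.$$

## 4 Construction of equilibria

Fix $\kappa\in(0,1)$. We look for solutions of (3) with values in the closed set
$$\mathcal N=\big\{(m,b):\ b=F(m),\ \text{and either }\max\nolimits_jm_{jj}\le1\text{ or }\min\nolimits_jm_{jj}\ge1/\kappa\big\}.$$
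A segment in the space of pairs $(m,b)$ is *admissible* if its direction is $(a\otimes\eta,0)$ or $(0,a)$, with $a\in\mathbb R^N$ and $\eta\in(0,\infty)^N$. These directions are produced by oscillations in space and in time, respectively.

### 4.1 The relaxed set

Let $(m,b)$ be such that $d:=L(m)-b$ has positive coordinates. For $u\in\mathbb R^N$ define
$$\Psi_i(u;m,b)=H_i(u,m)-b_i+\frac{d_i}2\sum_j\frac{u_j(1-m_{jj}u_j)}{d_j}.$$

**Definition 4.1.** Let $R>1$. A vector $u\in(0,\kappa)^N$ is a *witness* for $(m,b)$ if:

(i) $\Psi(u;m,b)=0$ and $D_u\Psi(u;m,b)$ is invertible;

(ii) $\eta_j:=(1/u_j-m_{jj})/d_j>0$ for all $j$;

(iii) with $\bar\eta=\frac12\sum_j\eta_j$, the matrices $m^+=m+d\otimes\eta$ and $m^-=m-d\otimes\eta/\bar\eta$ have entries in $(-R,R)$, and $m^-_{jj}<1$ for all $j$.

Let $\mathcal A_R$ be the set of pairs that have a witness. Let $\mathcal B_R$ be the set of pairs $(m,b)$ such that $\max_jm_{jj}<1$ and $(m,L(m)-\lambda d)\in\mathcal A_R$ for some $\lambda>1$. The *relaxed set* is $\mathcal W_R=\mathcal A_R\cup\mathcal B_R$.

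If $\max_j m_{jj}<1$, then (ii) and the last inequality in (iii) hold automatically.

**Proposition 4.2.** *The sets $\mathcal A_R$ and $\mathcal B_R$ are open and bounded. Moreover:*

*(a) each point of $\mathcal A_R$ lies in an open admissible segment contained in $\mathcal A_R$ with both endpoints in $\mathcal N$;*

*(b) each point of $\mathcal B_R$ lies in an open admissible segment contained in $\mathcal B_R$ with one endpoint in $\mathcal N$ and the other in $\mathcal A_R$;*

*(c) if $(m,b)\in\mathcal W_R$, $u_i\in[0,1]$ and $u_j=1$ for all $j\ne i$, then $H_i(u,m)\ge b_i$.*

*Proof.* The set $\mathcal A_R$ is open by the implicit function theorem. The set $\mathcal B_R$ is a union over $\lambda$ of open sets.

(a) Let $u$ be a witness. We have $L(m^-)=L(m)-d=b$ and $m^-_{jj}<1$, so $(m^-,b)\in\mathcal N$. Next, $m^+_{jj}=1/u_j>1/\kappa$, so $u^\star(m^+)=u$ and
$$F_i(m^+)=H_i(u,m)+\frac{d_i}2\sum_j\eta_ju_j^2=\Psi_i(u;m,b)+b_i=b_i.$$
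Thus $(m^+,b)\in\mathcal N$.

Now let $m^\tau=m+\tau\,d\otimes\eta$ with $-1/\bar\eta<\tau<1$. The corresponding vector $d^\tau=(1+\tau\bar\eta)d$ is a positive multiple of $d$. Hence, for every $u'\in\mathbb R^N$,
$$\Psi_i(u';m^\tau,b)-\Psi_i(u';m,b)=\frac{\tau d_i}2\sum_j\eta_j(u'_j)^2-\frac{d_i}2\sum_j\frac{\tau d_j\eta_j(u'_j)^2}{d_j}=0.$$
So the whole map $\Psi$ is constant along the segment, and (i) persists. The vector $\eta$ is multiplied by $(1-\tau)/(1+\tau\bar\eta)>0$, and $m^\pm$ are unchanged. Therefore $u$ is a witness for $(m^\tau,b)$.

(b) Take the segment from $(m,L(m))\in\mathcal N$ to $(m,L(m)-\lambda d)\in\mathcal A_R$.

On $\mathcal A_R$, the matrix $m$ lies between $m^-$ and $m^+$, and $b=L(m^-)$. So $\mathcal A_R$ is bounded, and by (b) so is $\mathcal B_R$.

(c) On $\mathcal B_R$ we have $H_i(u,m)\ge L_i(m)>b_i$, because $m_{ii}<1$. On $\mathcal A_R$ we have $m\ge m^-$ entrywise, so $H_i(u,m)\ge H_i(u,m^-)\ge L_i(m^-)=b_i$. ∎

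The number of producers enters through the next result.

**Proposition 4.3.** *Let $N\ge3$, let $m$ be a dilemma and put $\Delta=L(m)-\mathbf 1$. For every small $\varepsilon>0$ there is $R$ such that $(m,\mathbf 1+\varepsilon\Delta)\in\mathcal A_R$.*

*Proof.* Here $d=(1-\varepsilon)\Delta$, and
$$\Psi_i=-u_i+\frac{\Delta_i}2\sum_j\frac{u_j}{\Delta_j}-\varepsilon\Delta_i+\frac12\sum_j\Big(m_{ij}-\frac{\Delta_i}{\Delta_j}m_{jj}\Big)u_j^2.$$
This vanishes at $(u,\varepsilon)=(0,0)$. At that point $D_u\Psi$ has the eigenvalue $N/2-1$ on $\Delta$, and the eigenvalue $-1$ on the hyperplane $\sum_ju_j/\Delta_j=0$. The implicit function theorem gives a non-degenerate zero
$$u(\varepsilon)=\frac{2\varepsilon}{N-2}\,\Delta+O(\varepsilon^2).$$
Since $N\ge3$, it belongs to $(0,\kappa)^N$ for small $\varepsilon>0$. It is a witness once $R$ is large. ∎

### 4.2 From relaxed solutions to equilibria

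Let $O\subset(0,T)\times\mathcal X$ be open, with compact closure in $[0,T]\times\mathcal X$. Given $R$, a regular function $v$ is a *relaxed solution* on $O$ if:

- **(R1)** $\partial_iv_i+h^i_\mu>0$ everywhere, for all $i$;
- **(R2)** $\max_jm_{jj}[v]\le1$ and $b[v]=L(m[v])$ on $((0,T)\times\mathcal X)\setminus O$;
- **(R3)** $z[v]\in\mathcal W_R$ on $O$.

The following oscillation lemma is proved in Appendix B.

**Lemma 4.4.** *Let $v$ be a relaxed solution, let $O'\subset O$ be open, and let $\mathcal Z$ be an open set of pairs. Suppose that at each point of $O'$, $z[v]$ lies in an open admissible segment contained in $\mathcal W_R$ with both endpoints in $\mathcal Z$. Then for every $\varepsilon>0$ there is $\varphi\in C_c^\infty(O';\mathbb R^N)$ such that $|\varphi|\le\varepsilon$, $v+\varphi$ is a relaxed solution, and*
$$\big|O'\cap\{z[v+\varphi]\notin\mathcal Z\}\big|\le\varepsilon.$$

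**Theorem 4.5.** *Suppose that Assumption 1 holds, and let $v$ be a relaxed solution on $O$. Then there is a Markov equilibrium whose cost $V$ is continuous and equals $v$ outside $O$, in particular at time $0$. In this equilibrium $\mu\equiv0$ and $\alpha_i\le1-1/R$. At each point, either $\alpha=0$ or $\alpha_i\ge1-\kappa$ for all $i$.*

*Proof.* **Step 1: approximate solutions.** Let $\mathcal N_\varepsilon$ be the open $\varepsilon$-neighborhood of $\mathcal N$. Starting from any relaxed solution, apply Lemma 4.4 with
$$O'=O\cap\{z\in\mathcal B_R\},\qquad\mathcal Z=\mathcal A_R\cup\mathcal N_\varepsilon.$$
Then apply it to the result with $O'=O\cap\{z\in\mathcal A_R\}$ and $\mathcal Z=\mathcal N_\varepsilon$. Proposition 4.2 justifies both applications. We obtain a relaxed solution, uniformly as close to the first as we wish, with $|O\cap\{z\notin\mathcal N_\varepsilon\}|\le\varepsilon$.

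**Step 2: strong convergence.** If relaxed solutions converge uniformly, their pairs $z$ converge as distributions on $O$. Since $\mathcal W_R$ is bounded, they also converge weakly in $L^2(O)$. By Step 1, we can thus choose relaxed solutions $v^1=v,v^2,\dots$, all equal to $v$ outside $O$, such that with $z^n=z[v^n]$
$$\|v^{n+1}-v^n\|_\infty\le2^{-n},\qquad\big|O\cap\{z^{n+1}\notin\mathcal N_{2^{-n}}\}\big|\le2^{-n},$$
$$\big|\langle z^{n+1}-z^n,z^l\rangle_{L^2(O)}\big|\le2^{-n}\quad\text{for }l\le n.$$
Then $v^n$ converges uniformly to some $V$, and $z^n$ converges weakly to some $z=(m,b)$. Summing the last inequality over $n\ge l$ gives $|\langle z-z^l,z^l\rangle|\le2^{1-l}$. Hence
$$\|z-z^l\|^2=\langle z-z^l,z\rangle-\langle z-z^l,z^l\rangle\longrightarrow0.$$
Pass to a subsequence that converges almost everywhere. Let $E$ be the Borel set of points of $O$ at which it converges to an element of $\mathcal N$, and take $z$ to be this limit on $E$. By the Borel–Cantelli lemma, $|O\setminus E|=0$.

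**Step 3: the strategies.** Set $\mu\equiv0$ and
$$\alpha=\mathbf 1-u^\star(m)\ \text{ on }E,\qquad\alpha=0\ \text{ elsewhere}.$$
The stated properties of $\alpha$ follow from the definition of $\mathcal N$ and from $m_{ii}\le R$.

By Krylov's results, the closed-loop equation has a weak solution, and every weak solution spends zero time in $O\setminus E$. Along such a solution, $\Theta_i[v^n]$ vanishes outside $O$, is bounded on $O$ uniformly in $n$, and tends to $0$ on $E$. Formula (2) and dominated convergence give $J_i=V_i(t,x)$.

**Step 4: deviations.** Let producer $i$ use an arbitrary control. The state may now spend positive time in $O\setminus E$, so we need a bound at every point. The first term of $\Theta_i[v^n]$ is non-negative by (R1). For the second term there are three cases.

- Outside $O$ the other producers do not stabilize, and the term is non-negative by (R2).
- On $O\setminus E$ they do not stabilize either, and the term is non-negative for every $n$ by Proposition 4.2(c).
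- On $E$ the term is uniformly bounded. It converges to $k_i\big(H_i(u,m)-F_i(m)\big)$, where $u_j=u_j^\star(m)$ for $j\ne i$. This limit is non-negative because $u_i^\star(m)$ is a best response.

The negative part of $\Theta_i[v^n]$ is therefore uniformly bounded and tends to zero pointwise. By (2), $J_i\ge V_i(t,x)$. ∎

### 4.3 An open set of equilibrium costs

**Theorem 4.6.** *Suppose that Assumption 1 holds, that $N\ge3$, and that at some point $(t_0,x_0)\in[0,T]\times\mathcal X$*
$$\mathcal LV_i^0(t_0,x_0)>k_i(x_0)\qquad\text{for all }i. \tag{D}$$
*Then there are a non-empty open set $A\subset(0,\infty)^N$, a function $\psi:\mathcal X\to(0,\infty)$ and $R>1$ with the following property. For every $a\in A$ there is a Markov equilibrium, of the form described in Theorem 4.5, whose cost satisfies*
$$V(0,x)=V^0(0,x)-\psi(x)\,a\qquad\text{for all }x\in\mathcal X.$$

*Proof.* By continuity we may take $t_0\in(0,T)$. By (4) and (D), the matrix $m^0=m[V^0](t_0,x_0)$ is a dilemma. Proposition 4.3 and the openness of $\mathcal A_R$ give $R$, $d^0\in(0,\infty)^N$ and $\delta>0$ such that
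$$(m,L(m)-d)\in\mathcal A_R\qquad\text{whenever }|m-m^0|<2\delta\text{ and }|d-d^0|<\delta. \tag{5}$$
Choose a small open ball $O$ around $(t_0,x_0)$ and a small open ball $A$ around $(k_i(x_0)d^0_i)_i$, so that on $O$
$$|m[V^0]-m^0|<\delta,\qquad\big|(a_i/k_i)_i-d^0\big|<\delta\quad\text{for all }a\in A.$$
Let $g$ be smooth, with $0<g\le1$ on $O$ and $g=0$ elsewhere. For $\rho\in(0,1)$ and $a\in A$, put $v=V^0-\rho\,(\Gamma g)\,a$. Then
$$L_i(m[v])-b_i[v]=\rho\,g\,a_i/k_i.$$
By Lemma 3.2, $\partial_i\Gamma g$ and $x_i\partial_{ii}\Gamma g$ are bounded. In view of (4), we can fix $\rho$ so small that, for all $a\in A$, (R1) holds, $m_{ii}[v]<1$ everywhere, and $|m[v]-m^0|<2\delta$ on $O$.

Condition (R2) follows. By (5), $z[v]\in\mathcal B_R$ on $O$, with $\lambda=1/(\rho g)$. So $v$ is a relaxed solution. Theorem 4.5 gives the result with $\psi=\rho\,\Gamma g(0,\cdot)$, which is positive because the lognormal density is positive. ∎

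**Remark 4.7.** Every producer strictly prefers these equilibria to laissez-faire. They remain equilibria if the actions are restricted to $\alpha_i\le1-1/R$, so the multiplicity does not require degenerate noise.

The construction has a simple interpretation. The producers stabilize together on thin layers of the state space, where the process then lingers. A producer who stops paying pushes the state out of the layer, and this releases the volatility of all the others. The punishment needs no memory.

## 5 The case of a shared dispatch cost

Let the demand $D\in\mathcal X$ be constant. We use the two-technology production cost of [7, Section 2], with the same unit costs $0<c_R<c_{NR}$ at all nodes. With $\ell=c_{NR}-c_R$, producing $q$ at node $i$ costs $c_Rq+\ell(q-x_i)^+$.

Let $C(x)$ be the value of the day-ahead problem, and set $f_i=\theta_iC$ with $\theta_i>0$. When $\sum_i\theta_i=1$, the costs of the producers add up to the objective of the ISO. Let $\iota_i=\sum_{e\in K_i}\max(-\underline\phi_e,\overline\phi_e)$ be the line capacity at node $i$.

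**Lemma 5.1.** *The function $C$ is convex and Lipschitz, with $-\ell\le\partial_iC\le0$, and*
$$C(x)-C(D)\ge\ell\,\max\Big\{\Big(\sum_j(D_j-x_j)\Big)^+,\ \sum_j(D_j-x_j-\iota_j)^+\Big\}.$$
*If the graph is connected and $\underline\phi_e<0<\overline\phi_e$ for all $e$, then as $x\to D$*
$$C(x)-C(D)=\ell\Big(\sum_j(D_j-x_j)\Big)^++O(|x-D|^2). \tag{6}$$

*Proof.* Without the upper bounds on production, the value of the problem is
$$\min_\phi\ \sum_i\big(c_R\,n_i(\phi)^++\ell\,(n_i(\phi)-x_i)^+\big). \tag{7}$$
We claim that a minimizer satisfies $n_i\le\max(x_i,D_i)$. Otherwise some line at $i$, with outflow $w$ and resistance $r$, has $w+rw^2/2>0$. Multiply this flow by $1-\varepsilon$. At $\varepsilon=0$, the cost at $i$ falls at rate $c_{NR}(w+rw^2)$. The cost at the other end rises at rate at most $c_{NR}(w-rw^2)^+$, which is smaller. This contradicts minimality.

Hence $n_i\le\hat Q_i+x_i$, and (7) equals $C(x)$. The objective in (7) is jointly convex in $(\phi,x)$, and it is non-increasing and $\ell$-Lipschitz in each $x_i$. This proves the first assertions. The lower bound follows from $\sum_in_i\ge\sum_iD_i$, $n_i\ge D_i-\iota_i$ and $C(D)=c_R\sum_iD_i$.

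For (6), take a flow of size $O(|x-D|)$ on a spanning tree such that
$$n_i=x_i+\frac1N\sum_j(D_j-x_j)+O(|x-D|^2),$$
and insert it in (7). ∎

### 5.1 An explicit range of prices

Put $h_*^i=\theta_i\ell\sqrt{2T/\pi}$ and $s_j=\sigma_jD_j$. Let $|s|$ be the Euclidean norm of $s$, $\nu=T\max_j\sigma_j^2$ and $\omega=\max_js_j^2/|s|^2$. Define
$$\Sigma=\max\Big\{|s|\Big(1-\frac{\nu\omega}6\Big),\ \sum_j\Big[s_j\Big(1-\frac\nu{24}\Big)-\iota_j\sqrt{2\pi/T}\Big]\Big\}.$$

**Theorem 5.2.** *Let $N\ge3$, and suppose that for all $i$*
$$h^i_\mu>\theta_i\ell T,\qquad1<\frac{h^i_\alpha}{h^i_*}<\frac{\Sigma}{2s_i}. \tag{8}$$
*Then the conclusions of Proposition 3.3 and Theorem 4.6 hold.*

*If $D_j=\bar D$ and $\sigma_j=\sigma$ for all $j$, with $\sigma^2T\le3$, the range (8) is non-empty in each of the following cases:*

*(a) $N\ge5$, for any graph, resistances and flow limits;*

*(b) $N\ge3$ and $\iota_j\le\sigma\sqrt T\,\bar D/13$ for all $j$.*

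*Proof.* By Lemma 5.1, Assumption 1 holds with $\ell_i=\theta_i\ell$. Since $C$ does not depend on time,
$$\mathcal LV^0_i(0,D)=\theta_i\big(P_TC(D)-C(D)\big).$$
We bound this from below in two ways, using $\Phi(y)-\frac12\ge y(1-y^2/6)/\sqrt{2\pi}$ for $y\ge0$.

First, let $y_j=\sigma_j\sqrt T\,s_j/|s|$. Restricting to the event $\{s\cdot W(T)<0\}$ gives
$$\mathbb E\Big(\sum_jD_j(1-Y_j(T))\Big)^+\ge\sum_jD_j\big(\Phi(y_j)-\tfrac12\big)\ge\sqrt{\frac T{2\pi}}\,|s|\Big(1-\frac{\nu\omega}6\Big).$$
Second,
$$\mathbb E\big(D_j(1-Y_j(T))-\iota_j\big)^+\ge D_j\big(2\Phi(\sigma_j\sqrt T/2)-1\big)-\iota_j\ge\sqrt{\frac T{2\pi}}\,s_j\Big(1-\frac\nu{24}\Big)-\iota_j.$$
By Lemma 5.1 and (8), $\mathcal LV^0_i(0,D)\ge h^i_*\Sigma/2>h^i_\alpha s_i=k_i(D)$. This is (D).

In case (a), $\Sigma/(2s_i)\ge\frac{\sqrt5}2\cdot\frac9{10}>1$. In case (b), $\Sigma/(2s_i)\ge\frac32\big(\frac78-\frac{\sqrt{2\pi}}{13}\big)>1$. ∎

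Under Assumption 1, a shared cost cannot satisfy (D) when $N\le2$. Indeed, the producer with the largest $(\sigma_ix_i)^2\partial_{ii}\Gamma C$ has $L_i(m)\le\frac N2m_{ii}<1$. An upper bound on the price of stabilization is also needed.

**Proposition 5.3.** *Let $\vartheta=\sum_i\theta_i$, and suppose that $h^i_\alpha\ge\vartheta\ell\sqrt{2T/\pi}$ for all $i$. Then every Markov equilibrium with $\mu\equiv0$ and $\sup\alpha_i<1$ for all $i$ has cost $V^0$.*

*Proof.* Let $U=\Gamma C$ and $\gamma_j=(\sigma_jx_j)^2\partial_{jj}U$. By convexity and Lemma 3.2, $0\le\vartheta\gamma_j\le k_j$. Without investment, Itô's formula gives
$$J_i=\theta_iU(t,x)+\mathbb E\int_t^T\Big(k_i\alpha_i-\frac{\theta_i}2\sum_j(1-u_j^2)\gamma_j\Big)ds.$$
The deviation $\alpha_i\equiv0$ admits a weak solution, so $V_i\le\theta_iU$. Summing the formula over $i$ and using $(1-u_j^2)/2\le\alpha_j$ gives $\sum_iV_i\ge\vartheta U$. Hence $V_i=\theta_iU$. ∎

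For identical producers this threshold is $Nh_*^i$. When the lines are weak and $\sigma^2T$ is small, the range (8) reaches nearly half of it.

### 5.2 Almost efficient equilibria

Let $D_i=\bar D$, $\sigma_i=\sigma$ and $\theta_i=\theta$ for all $i$, and start from $x=D$. Since $C\ge C(D)$, no controls can bring a producer's cost below $\theta TC(D)$, which is its cost without noise. We call the excess over this amount the *cost of intermittency*.

**Theorem 5.4.** *For every $\varepsilon\in(0,1)$ there are $M>1$ and $N_0$, depending only on $\varepsilon$ and $T$, with the following property. Consider a connected network with $N\ge N_0$ identical nodes, limits $\underline\phi_e<0<\overline\phi_e$, and prices*
$$h^i_\alpha=M\theta\ell\sqrt{2T/\pi},\qquad h^i_\mu\ge M\theta\ell T.$$
*For all sufficiently small $\sigma$, there is a Markov equilibrium such that*
$$V_i(0,D)-\theta TC(D)\le\varepsilon\,\big(V^0_i(0,D)-\theta TC(D)\big)\qquad\text{for all }i.$$

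Assumption 1 holds for these prices, so laissez-faire is still the only equilibrium on any time grid.

*Proof.* **Step 1: constants.** Let $B$ be a scalar Brownian motion, $q_s(y)=\mathbb E(y+B_s)^-$ and $I=\int_0^Tq_s(0)\,ds$. For $\delta\in(0,T)$, let $\gamma=\partial_sq_s|_{s=\delta}$. Integration by parts gives
$$\int_0^{T-\delta}(T-\delta-s)\,\mathbb E\gamma(B_s)\,ds=\int_\delta^T\big(q_s(0)-q_\delta(0)\big)ds,$$
and this tends to $I$ as $\delta\to0$. We can therefore fix $\delta$ and $\chi_1\in C_c^\infty(\mathbb R;[0,1])$ such that
$$\int_0^{T-\delta}(T-\delta-s)\,\mathbb E\big[(\chi_1\gamma)(B_s)\big]ds>(1-\varepsilon)I. \tag{9}$$
Set $\Lambda=T\big(\|\chi_1\gamma\|_\infty+\|(\chi_1\gamma)'\|_\infty\big)$ and $M=2\Lambda+3$. Choose $N_0\ge3$ such that
$$\sqrt{N_0}\,(q_\delta-q_0)>2M\sqrt{2T/\pi}\quad\text{on }\operatorname{supp}\chi_1. \tag{10}$$

Now fix the network. Use the coordinates $x_j=\bar De^{\sigma w_j}$, and put $\bar w=N^{-1/2}\sum_jw_j$. Let $\chi(w)=\chi_1(\bar w)\chi_2(w)$, where $\chi_2\in C_c^\infty(\mathbb R^N;[0,1])$ and $|\partial_j\chi_2|\le N^{-1/2}$. We take $\chi_2=1$ on a ball so large that (9), with $B=N^{-1/2}\sum_jW_j$, remains true when the factor $\chi_2(W(s))$ is inserted in the expectation.

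**Step 2: small volatility.** By (6), as $\sigma\to0$, the function $(C-C(D))/(\ell\sigma\bar D)$ converges to $\sqrt N\,\bar w^-$ locally uniformly in $w$. For $\sigma\le1$ it is bounded by $\sum_j|w_j|e^{|w_j|}$. In these coordinates $P_s$ is a Gaussian convolution. Hence
$$\frac{P_sC-C(D)}{\ell\sigma\bar D}\longrightarrow\sqrt N\,q_s(\bar w) \tag{11}$$
locally uniformly, and with all derivatives in $(s,w)$ for $s>0$.

**Step 3: the candidate.** Define
$$S=\theta\,(T-\delta-t)^+\chi\,\mathcal LP_\delta C,\qquad v_i=v:=\Gamma(\theta C-S),\qquad O=\{t>0,\ S>0\}.$$
Convexity of $C$ gives $S\ge0$, and $L_i(m[v])-b_i[v]=S/k_i$.

By (11), $\mathcal LP_\delta C/(\ell\sigma\bar D)\to\sqrt N\gamma(\bar w)$ in $C^1$ on the support of $\chi$. Hence $|\partial_iS|\le\theta\ell(\Lambda+\frac12)$ for small $\sigma$. So $\partial_i(\theta C-S)$ lies in an interval of length $(M-1)\theta\ell$ containing $0$. Lemma 3.2 then gives (R1), (R2) and $m_{ii}[v]<1$ everywhere.

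**Step 4: condition (R3).** Let $\beta=-\partial_tv-\theta C$, so that $b_i[v]=\beta/k_i$ and $\mathcal Lv=\beta+S$. For $t\le T-\delta$, using $\chi\le1$,
$$\beta=\theta\Big(P_{T-t}C-C-\int_0^{T-\delta-t}P_r(\chi\,\mathcal LP_\delta C)\,dr\Big)\ge\theta\,(P_\delta C-C).$$
Let $\bar k=k_i(D)$. By (10) and (11), $\beta>2\bar k$ on $\overline O$ for small $\sigma$.

Take $\kappa=\frac12$ and set
$$p=\Big(1-\frac1N\Big)\bar k,\qquad u_j=1-\frac p{k_j},\qquad\beta'=p+\frac12\sum_j(k_j-p),\qquad b_i'=\frac{\beta'}{k_i}.$$
As $\sigma\to0$, $k_j/\bar k\to1$ uniformly on $\overline O$. For small $\sigma$ we thus have $u\in(0,\kappa)^N$ and $\beta'<2\bar k<\beta$ there.

For the pair $(m[v],b')$, both $k_im_{ij}$ and $k_id_i=\mathcal Lv-\beta'>0$ are independent of $i$. The quadratic terms of $\Psi$ therefore cancel:
$$k_i\Psi_i(u';m[v],b')=k_i(1-u_i')+\frac12\sum_jk_ju'_j-\beta'.$$
This affine map vanishes at $u$, and it is invertible because $N\ne2$. The matrices $m^\pm$ are continuous on the compact set $\overline O$, so $(m[v],b')\in\mathcal A_R$ for a single $R$. Consequently $z[v]\in\mathcal B_R$ on $O$, with $\lambda=(\beta+S-\beta')/S>1$.

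**Step 5: conclusion.** Theorem 4.5 yields an equilibrium with $V_i(0,D)=V^0_i(0,D)-\Gamma S(0,D)$. Divide by $\theta\ell\sigma\bar D\sqrt N$ and let $\sigma\to0$. By (11), the normalized value of $V_i^0(0,D)-\theta TC(D)$ tends to $I$. By (9) and the choice of $\chi_2$, the normalized value of $\Gamma S(0,D)$ tends to a number larger than $(1-\varepsilon)I$. ∎

## 6 Conclusions and future work

The uniqueness enjoyed by the ISO's problem can be lost when stabilization is left to three or more producers. Under Assumption 1, one state at which they face a dilemma is enough to produce an open set of Markov equilibrium costs. Only one point of the equilibrium set is seen by the games on time grids, and Theorem 5.4 shows that the difference can be almost the whole cost of intermittency. A continuous-time theory of the producers' game therefore needs a selection principle beyond Markov perfection.

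Several questions remain. We have not described the whole set of equilibrium costs, nor decided whether it is a point for two producers who share the dispatch cost. Our results also do not cover a binding state constraint or active investment. The oscillations of Section 4 are local, but in those regimes a relaxed solution would have to solve a nonlinear system outside $O$, and we have not constructed one.

## A Lognormal estimates

*Proof of Lemma 3.2.* Fix the time argument of $g$. For $s>0$, $P_sg$ is smooth and $\partial_sP_sg=\mathcal LP_sg$. Differentiating under the expectation and absorbing the factor $Y_i(s)$ by a change of measure gives
$$\partial_iP_sg(x)=\mathbb E\,\partial_ig(\tilde x),\qquad\tilde x_j=x_j\exp\big(\sigma_j\sqrt s\,Z_j\pm\sigma_j^2s/2\big).$$
Here $Z$ is a standard Gaussian vector, and the plus sign is used only for $j=i$. In particular $\partial_iP_sg\in I$.

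Let $c$ be the midpoint of $I$. Differentiating the Gaussian density gives
$$|\sigma_jx_j\,\partial_{ij}P_sg|=s^{-1/2}\,\big|\mathbb E[Z_j(\partial_ig(\tilde x)-c)]\big|\le\frac{\ell}{\sqrt{2\pi s}}.$$
A bound of this form holds for every index $i$, and it is integrable in $s$. By dominated convergence, $\Gamma g$ has jointly continuous spatial derivatives up to order two, and they satisfy the stated bounds. Finally, Fubini's theorem gives
$$\Gamma g(t,x)=\int_t^T(g+\mathcal L\Gamma g)(r,x)\,dr.$$
This proves the equation and the continuity of $\partial_t\Gamma g$. Linear growth is inherited from $g$. ∎

## B The oscillation lemma

*Proof of Lemma 4.4.* Fix $\gamma\in(0,1)$ and a point $(t^0,x^0)\in O'$. Let $z^0$ be the value of $z[v]$ at this point, and let $\zeta$ be the direction of the segment through it. Since $\mathcal W_R$ and $\mathcal Z$ are open, there are $\tau_-<0<\tau_+$ and $\delta>0$ such that:

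- the $\delta$-neighborhood of $\{z^0+\tau\zeta:\tau_-\le\tau\le\tau_+\}$ is contained in $\mathcal W_R$;
- the balls of radius $\delta$ around $z^0+\tau_\pm\zeta$ are contained in $\mathcal Z$.

Mollifying a step function, we obtain a smooth $1$-periodic function $p:\mathbb R\to[\tau_-,\tau_+]$ with mean zero, equal to $\tau_-$ or $\tau_+$ on more than a fraction $1-\gamma$ of each period. Let $p_1,p_2$ be periodic with $p_1'=p_2''=p$.

Let $B\subset O'$ be a closed ball centered at $(t^0,x^0)$. Take a smooth cut-off $\chi$ with values in $[0,1]$, supported in the interior of $B$, and equal to $1$ on a concentric ball of measure larger than $(1-\gamma)|B|$.

If $\zeta=(a\otimes\eta,0)$, put $\xi_j=\sqrt{\eta_j}/(\sigma_jx^0_j)$ and
$$\varphi^n_i=n^{-2}\chi\,k_i(x^0)\,a_i\,p_2(n\,\xi\cdot x),\qquad p^n=p(n\,\xi\cdot x).$$
If $\zeta=(0,a)$, put
$$\varphi^n_i=-n^{-1}\chi\,k_i(x^0)\,a_i\,p_1(nt),\qquad p^n=p(nt).$$
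In both cases, differentiation gives on $B$
$$z[v+\varphi^n]=z^0+\chi p^n\zeta+e^n+O(1/n).$$
The error $e^n$ comes from the variation on $B$ of $z[v]$, $k_i$ and $x_j^2$. It tends to zero with the radius of $B$, uniformly in $n$ and $\chi$.

Take $B$ so small that $|e^n|<\delta/2$, and then take $n$ large. Since $\chi p^n\in[\tau_-,\tau_+]$, we have $z[v+\varphi^n]\in\mathcal W_R$ on $B$. Moreover, $z[v+\varphi^n]\in\mathcal Z$ wherever $\chi=1$ and $p^n\in\{\tau_-,\tau_+\}$. By periodic averaging, this set has measure larger than $(1-2\gamma)|B|$ for large $n$. Both $\varphi^n$ and its spatial gradient tend to zero uniformly, so $|\varphi^n|\le\varepsilon$ and (R1) is preserved.

This construction works in every sufficiently small ball around every point of $O'$. By Vitali's covering theorem, finitely many disjoint such balls cover $O'$ up to a set of measure $\gamma$. Let $\varphi$ be the sum of the corresponding perturbations. The exceptional set has measure at most $\gamma+2\gamma|O'|$, which is less than $\varepsilon$ for small $\gamma$. ∎
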